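# Multiclass classification via minimax decoding of output codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Output codes reduce classification with $k$ labels to base classification problems that are fixed in advance. Their classical guarantee bounds the multiclass error by $4$ times the average binary error, while no factor asymptotically below $2$ is possible. This paper determines the best factor. We obtain the minimax decoder of every code, together with a formula for its worst-case error ratio. For binary codes without importance weights the optimal ratio tends to $8/3$, and the Hadamard code is exactly optimal when $k\ge4$ is a power of two. Importance weights strictly help: over all binary codes, the optimal ratio tends to a constant that we characterize and locate between $2.549$ and $2.552$. For unweighted base problems with $r$ classes the optimal ratio tends to $1+\Theta(r^{-1/2})$, whereas fixed deterministic decoders stay above $2$. These guarantees hold up to an additive $\eta$ with $O(\eta^{-2}\log k)$ base problems.

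## 1 Introduction

Multiclass classification is often carried out by training classifiers for simpler problems and combining their predictions. An output code specifies these problems in advance, by assigning each label a symbol in each problem [1]. Codes that may omit labels or weight them include one-against-all, all-pairs, label trees, and weighted one-against-all [2, 3]. Their base problems can be trained in parallel with any learning algorithm. The standard measure of their robustness is the *error ratio*: the worst-case quotient of the multiclass error and the average base error [4, 5].

Conventional techniques use codewords that are far apart and predict the label with the nearest codeword. Minimum relative distance $\rho$ then gives an error ratio of at most $2/\rho$, which tends to $4$ for Hadamard codes and long random codes [2, 6]. In the other direction, base classifiers that flip coins show that no binary code has ratio below $2-2/k$. Error-correcting tournaments reach the constant $3+o(1)$, even for regret, but they define each base problem from the classifiers trained before it [7]. To our knowledge, the optimal constant for output codes was not known, nor was it known whether $4$ can be improved.

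**Main contributions**

This paper determines the optimal error ratio by optimizing over both codes and decoders. Minimum distance turns out to be the wrong design criterion. The optimum is governed by triples of labels for unweighted binary codes, and our nearly matching bounds for weighted codes are governed by sets of three, four, and five labels. The lower bounds apply even to decoders that know the data distribution.

The results are listed below, and each is followed in the text by a comparison with earlier work.

- The minimax decoder and the exact error ratio of every code, and a lower bound for deterministic decoders (Theorem 1 and Proposition 1 in Section 2).
- The optimal ratios of unweighted binary codes, of all binary codes, and of unweighted $r$-ary codes (Theorems 2, 3, and 4 in Section 3).
- Codes of logarithmic length, and guarantees relative to an arbitrary reference classifier (Proposition 2 and Corollary 1 in Section 4).

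Section 5 evaluates the ratio for commonly used codes.

*Notation:* $[r]=\{1,\dots,r\}$; $t^+=\max\{t,0\}$; $\mathbb 1\{\cdot\}$ is the indicator function; $\mathbf e_a$ is the $a$-th standard basis vector; $|\mathcal S|$ is the cardinality of a set $\mathcal S$; and $\mathrm{Bin}(s,p)$ is the binomial distribution.

## 2 Minimax decoding of output codes

This section states the problem and then solves it for a fixed code. Features belong to a set $\mathcal X$, and labels belong to a set $\mathcal Y$ with $k\ge2$ elements.

An *$r$-ary code* of length $n$ consists of maps $c_j:\mathcal Y\to[r]$ and weights $w_j:\mathcal Y\to[0,\infty)$ for $j\in[n]$. An example $(x,y)$ gives the $j$-th base problem the example $(x,c_j(y))$ with importance $w_j(y)$. Zero weight means that the label is omitted from that problem. We write $W(y)=\sum_jw_j(y)$ and scale the weights so that $\max_yW(y)=1$.

A code is *unweighted* if the nonzero weights within each column $j$ are equal. Unweighted binary codes include all the matrices with entries in $\{-1,0,1\}$ considered in [2].

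The distance from a vector of base predictions $\mathbf v\in[r]^n$ to a label $y$ is
$$d(\mathbf v,y)=\sum_{j=1}^nw_j(y)\,\mathbb 1\{v_j\ne c_j(y)\}.$$
A *decoder* $h$ assigns to each $\mathbf v$ a probability distribution $h(\cdot\mid\mathbf v)$ on $\mathcal Y$. For base classifiers $g:\mathcal X\to[r]^n$ and a distribution of pairs $(x,y)$ with $\mathbb E\,W(y)>0$, the average base error and the multiclass error are
$$e(g)=\frac{\mathbb E\,d(g(x),y)}{\mathbb E\,W(y)},\qquad R(h,g)=1-\mathbb E\,h(y\mid g(x)).$$
The *error ratio* of a decoder is the smallest $C$ such that $R(h,g)\le C\,e(g)$ for every feature set, distribution, and $g$. The error ratio of a code is the smallest ratio among its decoders.

For $\mathcal S\subseteq\mathcal Y$, let
$$D(\mathcal S)=\min_{\mathbf v\in[r]^n}\sum_{y\in\mathcal S}d(\mathbf v,y).$$
The minimum is attained by a weighted plurality vote of $\mathcal S$ in each column.

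**Theorem 1.** *The error ratio of a code is*
$$C=\max_{\mathcal S\subseteq\mathcal Y,\ |\mathcal S|\ge2}\ \frac{|\mathcal S|-1}{D(\mathcal S)}.\tag{1}$$
*If $C$ is finite, it is attained by the decoder*
$$h^*(y\mid\mathbf v)=\big(1-C\,d(\mathbf v,y)\big)^++\frac1k\Big(1-\sum_{y'\in\mathcal Y}\big(1-C\,d(\mathbf v,y')\big)^+\Big).\tag{2}$$
*In addition, for every $C'<C$ there are a distribution with noise-free labels and base classifiers $g$ such that all decoders $h$ satisfy $R(h,g)>C'e(g)$.*

*Proof.* See Appendix A.2. ∎

The last statement shows that fitting the decoder to data cannot improve the worst case.

The form of (2), a positive part of an affine score with the unused probability spread evenly, is that of the minimax classification rules of Mazuelas, Zanoni, and Pérez [8]. The proof also uses their rewriting of the normalization condition as one linear constraint per subset of labels. A related maximum over subsets appears in the adversarial loss of [9]. In coding theory, $D(\mathcal S)/|\mathcal S|$ is known as the average radius of $\mathcal S$ [10, 11]. Thus (1) says that the error ratio is determined by average-radius list decoding at all list sizes simultaneously.

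The next result shows that the classical guarantee cannot be improved with a fixed deterministic decoder, whatever weights are used.

**Proposition 1.** *For fixed $r\ge2$ and $k\to\infty$, every deterministic decoder of every $r$-ary code has error ratio at least $2r/(r-1)-o(1)$.*

*Proof.* See Appendix A.3. ∎

## 3 Optimal error ratios

This section minimizes (1) over codes, starting with the usual setting of unweighted binary problems.

For $k=2^m$, the *Hadamard code* identifies $\mathcal Y$ with $\mathbb F_2^m$. It has one column for each nonzero $u\in\mathbb F_2^m$, with symbol $u\cdot y$ and weight $1/(k-1)$.

**Theorem 2.** *For even $k\ge4$, every unweighted binary code has error ratio at least*
$$\frac83\Big(1-\frac1k\Big).$$
*If $k$ is a power of two, the Hadamard code attains this value.*

*Proof.* See Appendix A.4. ∎

Nearest-codeword decoding of the same code has ratio $4(1-1/k)$. Replacing it by (2) therefore lowers the guarantee of [2, 6] by one third, without retraining any base classifier.

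We next allow arbitrary importance weights. For $\alpha,\beta\ge0$ and $p\in[0,1]$, let
$$D_s(\alpha,\beta,p)=\mathbb E\min\{\alpha J,\ \beta(s-J)\},\qquad J\sim\mathrm{Bin}(s,p),$$
and define
$$C^*=\inf\ \sup_{s\ge2}\ \frac{s-1}{\sum_iD_s(\alpha_i,\beta_i,p_i)}.\tag{3}$$
The infimum is over finite families of triples satisfying $\sum_i\big(\alpha_ip_i+\beta_i(1-p_i)\big)\le1$.

**Theorem 3.** *Let $C^*(k)$ be the infimum of the error ratios of all binary codes with $k$ labels. Then $C^*(k)\to C^*$ as $k\to\infty$, and for every $k$,*
$$\frac{232}{91}\Big(1-\frac{10}k\Big)\le C^*(k)\le C^*<2.552.$$
*In particular, $2.549<C^*<2.552$.*

*Proof.* See Appendix A.5. ∎

The upper bound uses random columns of three types. In a column of type $p$, each label independently receives the first symbol with probability $p$. The weight of the label is proportional to $1/(2p)$ if it receives the first symbol, and to $1/(2(1-p))$ otherwise. The types are mixed as follows:
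$$p=\tfrac12,\ \tfrac13,\ \tfrac25\qquad\text{in proportions}\qquad\tfrac{15}{36},\ \tfrac{11}{36},\ \tfrac{10}{36}.\tag{4}$$
The reason for unbalanced columns is that a vote among three or five equally weighted labels cannot end in a tie. The types $1/3$ and $2/5$ make such ties possible, which increases $D(\mathcal S)$.

Importance weights and random tie-breaking were used in [3] to improve the ratio of one-against-all from $k-1$ to about $k/2$. Theorems 2 and 3 show that weights also improve the best unweighted codes. Unbalanced two-point distributions appear as extremizers in Mattner's inequality for the mean absolute deviation of a sum with a fixed number of terms [12]. Problem (3) differs in that one mixture must serve every number of terms.

Finally, we consider base problems with $r$ classes, such as those obtained by hashing labels in extreme classification [13]. Let $M_{r,s}$ be the expected maximum load when $s$ balls are thrown independently and uniformly into $r$ bins, and let
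$$C_r=\sup_{s\ge2}\frac{s-1}{s-M_{r,s}}.$$

**Theorem 4.** *The infimum of the error ratios of unweighted $r$-ary codes is at most $C_r$ for every $k$, and it tends to $C_r$ as $k\to\infty$. Moreover, $C_2=8/3$ and*
$$1+\frac1{6\sqrt r}\le C_r\le1+\frac1{\sqrt r-1}.$$

*Proof.* See Appendix A.6. ∎

Hence any number of labels can be reduced to $O(\eta^{-2})$ labels while multiplying the error by at most $1+\eta$, and this order is necessary for unweighted codes. By Proposition 1, fixed deterministic decoders lose a factor larger than $2$ for every $r$ once $k$ is large.

The quantities $1-M_{r,s}/s$ are the zero-rate thresholds for list decoding [10, 14], and our lower bounds use the same averaging over random lists as those works.

## 4 Efficient implementation and choice of code

Decoding does not require computing (1). Given $\mathbf v$, sort the distances as $d_{(1)}\le\dots\le d_{(k)}$ and replace $C$ in (2) by
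$$C(\mathbf v)=\max_{2\le s\le k}\frac{s-1}{d_{(1)}+\dots+d_{(s)}}\le C.$$
The argument in Appendix A.2 shows that the result is again a probability distribution, and it gives each label probability at least $1-C\,d(\mathbf v,y)$. Prediction takes $O(kn+k\log k)$ operations. For the Hadamard code, the fast Walsh–Hadamard transform reduces this to $O(k\log k)$.

Randomness can also be removed after training. Sampling from (2) by inverting its distribution function at a fixed $u\in(0,1)$ gives a deterministic decoder. The average error of these decoders over uniform $u$ equals $R(h^*,g)$, so some $u$ achieves the guarantee. This agrees with Proposition 1, because that value of $u$ depends on the distribution and on $g$.

The next result shows that few base problems suffice.

**Proposition 2.** *There is an absolute constant $A$ such that, for $\eta\in(0,1)$ and $n\ge A\eta^{-2}\ln k$, each of the following holds with probability at least $1-1/k$.*

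*i) The $r$-ary code with independent uniform symbols and weights $1/n$ has error ratio at most $C_r+\eta$.*

*ii) If $36$ divides $n$, the binary code with independent columns as in (4) has error ratio at most $2.552+\eta$.*

*Proof.* See Appendix A.7. ∎

For binary codes with all weights equal to $1/n$, this length is optimal up to a factor $O(\log(1/\eta))$. In such a code, $D(\mathcal S)$ for a triple is half the sum of its three relative Hamming distances. If the ratio is at most $8/3+\eta$, the pairs at distance below $1/2-\eta$ therefore form a triangle-free graph. That graph has an independent set of size $\lfloor\sqrt k\rfloor$. By [15], for small fixed $\eta$ and large $N$, any $N$ binary words at pairwise relative distance at least $1/2-\eta$ have length $\Omega\big(\log N/(\eta^2\log(1/\eta))\big)$.

The error ratio also yields guarantees relative to a reference classifier. Write $c(y)=(c_1(y),\dots,c_n(y))$ and $\rho_{\max}=\max_{y,y'}d(c(y'),y)$.

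**Corollary 1.** *Consider a code with finite ratio $C$, and let $f:\mathcal X\to\mathcal Y$ be any classifier. If $e(g)\le e(c\circ f)+\delta$ with $\delta\ge0$, then*
$$R(h^*,g)\le C\rho_{\max}\,\mathbb P\{f(x)\ne y\}+C\delta.$$

*Proof.* Since $\mathbb E\,W(y)\le1$,
$$\mathbb E\,d(g(x),y)\le\mathbb E\,d(c(f(x)),y)+\delta\le\rho_{\max}\,\mathbb P\{f(x)\ne y\}+\delta.$$
By (2), $R(h^*,g)\le C\,\mathbb E\,d(g(x),y)$. ∎

For example, suppose that each base problem is learned agnostically with respect to the class induced by a multiclass class $\mathcal F$. With the Hadamard code, the decoded classifier then competes with $\mathcal F$ within the factor $C\rho_{\max}=4/3$. The nearest-codeword analysis gives the factor $2$. With $r$-ary codes, the factor becomes $1+O(r^{-1/2})$.

## 5 Numerical results

Table 1 evaluates (1) for common binary codes when $k$ is a power of two. The entries are worst-case guarantees, computed as follows for $|\mathcal S|=s\ge2$.

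- One-against-all has $D(\mathcal S)=s/k$.
- All-pairs has $D(\mathcal S)=\binom s2/(k-1)$.
- A balanced tree has $D(\mathcal S)\ge(s-1)/\log_2k$, because $\mathcal S$ splits at $s-1$ nodes. Equality holds for $s=2$.

**Table 1.** Error ratios of binary codes.

| Code | Decoder | Error ratio | $k=1024$ |
|---|---|---|---|
| One-against-all | minimax | $k-1$ | $1023$ |
| All-pairs | minimax | $k-1$ | $1023$ |
| Balanced tree | minimax | $\log_2k$ | $10$ |
| Hadamard | nearest codeword | $4(1-1/k)$ | $3.996$ |
| Hadamard | minimax | $\frac83(1-1/k)$ | $2.664$ |
| Weighted code of Theorem 3 | minimax | $<2.552$ | $<2.552$ |
| Any code | any | $\ge\frac{232}{91}(1-10/k)$ | $>2.524$ |

## 6 Conclusion

The worst-case error ratio of an output code is given by (1) and is attained by an explicit decoder. As the number of labels grows, the optimal ratio for binary codes is $4$ with fixed deterministic decoders, $8/3$ with general decoders and no importance weights, and $C^*\approx2.55$ without restrictions. For unweighted $r$-ary codes it is $1+\Theta(r^{-1/2})$.

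We do not have a closed form for $C^*$: formula (3) is exact, but we evaluate it only to within $0.003$. The results concern errors of base problems fixed in advance, and they do not bound regret relative to the Bayes rule.

## Appendices

### A.1 Auxiliary lemmas

The proofs use four lemmas. Lemma 2 relies on Theorem 1, whose proof needs only Lemma 1.

**Lemma 1.** *A decoder $h$ has error ratio at most $C$ if and only if*
$$1-h(y\mid\mathbf v)\le C\,d(\mathbf v,y)\qquad\text{for all }\mathbf v\text{ and }y.$$

*Proof.* If the inequalities hold, then $R(h,g)\le C\,\mathbb E\,d(g(x),y)\le C\,e(g)$, because $\mathbb E\,W(y)\le1$.

For the converse, choose $y^*$ with $W(y^*)=1$. Put mass $\delta$ on $(x_1,y)$ and mass $1-\delta$ on $(x_0,y^*)$. Set $g(x_1)=\mathbf v$ and $g(x_0)=c(y^*)$. Then
$$R(h,g)\ge\delta\big(1-h(y\mid\mathbf v)\big),\qquad e(g)\le\frac{\delta\,d(\mathbf v,y)}{1-\delta}.$$
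Divide by $\delta$ and let $\delta\to0$. ∎

For $\mathbf z\in[0,\infty)^r$, let $\varphi(\mathbf z)=\sum_az_a-\max_az_a$. This function is nonnegative, concave, and positively homogeneous, and
$$D(\mathcal S)=\sum_j\varphi\Big(\sum_{y\in\mathcal S}w_j(y)\,\mathbf e_{c_j(y)}\Big).$$
For a random vector $Z$ with independent copies $Z_1,Z_2,\dots$, let $D_s(Z)=\mathbb E\,\varphi(Z_1+\dots+Z_s)$. If $Z$ equals $\alpha\mathbf e_1$ with probability $p$ and $\beta\mathbf e_2$ otherwise, then $D_s(Z)=D_s(\alpha,\beta,p)$.

**Lemma 2.** *i) The sequence $D_s(Z)/s$ is nondecreasing in $s$.*

*ii) For a code with finite error ratio $C$, there are random symbols $A_j\in[r]$ and numbers $\lambda_{j,a}\ge0$ such that the vectors $Z^j=\lambda_{j,A_j}\mathbf e_{A_j}$ satisfy $\sum_j\mathbb E\|Z^j\|_1\le1$ and*
$$\sum_jD_s(Z^j)\ge\Big(1-\frac{s(s-1)}{2k}\Big)\frac{s-1}C\qquad\text{for all }s\ge2.\tag{5}$$
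*If the code is unweighted, $\lambda_{j,a}$ can be taken independent of $a$.*

*Proof.* For $t\le s$, the mean of $Z_1,\dots,Z_s$ is the average of the means over all subsets of size $t$. Concavity and homogeneity of $\varphi$ give i).

For ii), start with $Z^j=w_j(y)\mathbf e_{c_j(y)}$, where $y$ is uniform on $\mathcal Y$. Then $\sum_j\mathbb E\|Z^j\|_1=\mathbb E\,W(y)\le1$. A list of $s$ independent uniform labels has no repetitions with probability at least $1-s(s-1)/(2k)$. Together with (1) and $\varphi\ge0$, this gives (5).

Discard columns that are identically zero. We modify each remaining $Z=Z^j$ in two steps. Both preserve $\mathbb E\|Z\|_1$, and neither decreases any $D_s(Z)$.

First, let $\theta=\mathbb P\{Z\ne0\}$, and let $Z'$ have the law of $Z$ conditioned on $Z\neq0$. For $T\sim\mathrm{Bin}(s,\theta)$, part i) gives
$$D_s(Z)=\mathbb E\,D_T(Z')\le\frac{\mathbb E\,T}{s}D_s(Z')=D_s(\theta Z').$$
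Replace $Z$ by $\theta Z'$.

Second, let $A$ be the index of the nonzero coordinate of $Z$, and replace $Z$ by $\mathbb E[Z\mid A]$. Conditional Jensen's inequality shows that $D_s$ does not decrease. In an unweighted column, the nonzero value is the same for all symbols throughout both steps. ∎

**Lemma 3.** *Let $\mathcal S\subseteq\mathbb F_2^m$ have $s\ge1$ elements, and let $T=\sum_{y\in\mathcal S}(-1)^{u\cdot y}$ for uniform $u\in\mathbb F_2^m$. Then $\mathbb E|T|\le(s+3)/4$.*

*Proof.* Orthogonality of characters gives $\mathbb E\,T^2=s$. If $s$ is odd, then $T$ is odd, so $(|T|-1)(|T|-3)\ge0$. Hence $|T|\le(T^2+3)/4$, and the claim follows.

Now let $s$ be even, and put $\sigma=\sum_{y\in\mathcal S}y$. The number of negative terms in $T$ has parity $u\cdot\sigma$, so $T\equiv s+2(u\cdot\sigma)\pmod4$. We always have $|T|\le T^2/4+1$, and we have $|T|\le T^2/4$ when $4$ divides $T$. There are three cases.

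- If $\sigma\ne0$, then $4$ divides $T$ with probability $1/2$. Hence $\mathbb E|T|\le s/4+1/2$.
- If $\sigma=0$ and $4$ divides $s$, then $\mathbb E|T|\le s/4$.
- If $\sigma=0$ and $s\equiv2\pmod4$, then $s\ge6$, because two distinct vectors have a nonzero sum. Also $T\equiv2\pmod 4$, so $(|T|-2)(|T|-6)\ge0$. Hence $\mathbb E|T|\le(s+12)/8\le(s+3)/4$. ∎

**Lemma 4.** *For all $\alpha,\beta\ge0$ and $p\in[0,1]$,*
$$6D_3(\alpha,\beta,p)+3D_4(\alpha,\beta,p)+2D_5(\alpha,\beta,p)\le\frac{91}8\big(\alpha p+\beta(1-p)\big).$$

*Proof.* The left side vanishes if $\alpha\beta=0$. Otherwise, symmetry and homogeneity allow us to take $\beta=1$ and $\alpha\ge1$. With $q=1-p$, the left side is
$$F_\alpha(p)=pq\Big[18\big(q\min\{\alpha,2\}+p\big)+12\big(q^2\min\{\alpha,3\}+3pq+p^2\big)+10\big(q^3\min\{\alpha,4\}+2pq^2\min\{2\alpha,3\}+4p^2q+p^3\big)\Big].$$
For fixed $p$, this is affine in $\alpha$ between consecutive points of $\{1,\frac32,2,3,4\}$ and constant for $\alpha\ge4$. The right side is affine and nondecreasing in $\alpha$. It therefore suffices to check these five values.

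For $\alpha=1$, we have $F_1(p)=pq(40+22pq)\le91/8$, since $pq\le1/4$.

For the other values, let $N(p)=\frac{91}8\big(1+(\alpha-1)p\big)-F_\alpha(p)$. The sequence $j\mapsto\min\{\alpha j,s-j\}$ has nonpositive second differences, so its binomial expectation is concave in $p$. Thus $N$ is convex. Expanding $F_\alpha$ and evaluating gives the following values, rounded to four decimals.

| $\alpha$ | $F_\alpha(p)$ | $p_0$ | $N'(p_0-0.01)$ | $N'(p_0)$ | $N(p_0)$ |
|---|---|---|---|---|---|
| $3/2$ | $60p-54p^2-47p^3+56p^4-15p^5$ | $0.41$ | $-0.9685$ | $0.3506$ | $0.0149$ |
| $2$ | $80p-110p^2+10p^3+30p^4-10p^5$ | $0.35$ | $-1.3413$ | $0.3053$ | $0.0048$ |
| $3$ | $102p-186p^2+106p^3-22p^4$ | $0.28$ | $-0.2601$ | $1.9106$ | $1.5757$ |
| $4$ | $112p-226p^2+166p^3-62p^4+10p^5$ | $0.23$ | $-0.0146$ | $2.6183$ | $3.5665$ |

In each row, the signs of the derivatives place the minimum of $N$ in $[p_0-0.01,p_0]$. By convexity, that minimum is at least $N(p_0)-0.01\,N'(p_0)$, which is positive. ∎

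### A.2 Proof of Theorem 1

Suppose that the value $C$ in (1) is finite. For every $\mathbf v$,
$$\sum_y\big(1-C\,d(\mathbf v,y)\big)^+=\max_{\mathcal S\subseteq\mathcal Y}\Big(|\mathcal S|-C\sum_{y\in\mathcal S}d(\mathbf v,y)\Big)\le1.$$
The inequality is immediate for $|\mathcal S|\le1$. For larger sets it follows from $C\,D(\mathcal S)\ge|\mathcal S|-1$. Hence (2) is a probability distribution. It satisfies $h^*(y\mid\mathbf v)\ge1-C\,d(\mathbf v,y)$, so its ratio is at most $C$ by Lemma 1.

For the lower bound, let $\mathcal S$ attain (1), let $s=|\mathcal S|$, and let $\mathbf v$ attain $D(\mathcal S)$. For each $y\in\mathcal S$, take a separate feature $x_y$ with label $y$, mass $\delta/s$, and $g(x_y)=\mathbf v$. Put the remaining mass on a feature $x_0$ with label $y^*$, where $W(y^*)=1$, and set $g(x_0)=c(y^*)$. Since $\sum_{y\in\mathcal S}h(y\mid\mathbf v)\le1$, every decoder satisfies
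$$R(h,g)\ge\delta\,\frac{s-1}s,\qquad\text{while}\qquad e(g)\le\frac{\delta\,D(\mathcal S)}{s(1-\delta)}.$$
For small enough $\delta$, this gives $R(h,g)>C'e(g)$. The argument also covers the case $D(\mathcal S)=0$. ∎

### A.3 Proof of Proposition 1

Let $m=\lfloor\frac12\log_rk\rfloor$, with $k$ large enough that $m\ge1$. Call column $j$ *heavy* for $y$ if $w_j(y)>1/m$. Each label has at most $m$ heavy columns, so a uniform vector in $[r]^n$ agrees with it on all of them with probability at least $r^{-m}$.

Some vector therefore agrees in this way with a set $\mathcal Y'$ of $k'\ge kr^{-m}\ge\sqrt k$ labels. If two labels of $\mathcal Y'$ differ in a column, at least one of them has weight at most $1/m$ there.

Define
$$Q(y,y')=\sum_{j:\,c_j(y)\ne c_j(y')}\sqrt{w_j(y)w_j(y')}.$$
Take $y,y'$ independent and uniform on $\mathcal Y'$, and let $z_{ja}=\mathbb E\big[\sqrt{w_j(y)}\,\mathbb 1\{c_j(y)=a\}\big]$. Two applications of the Cauchy–Schwarz inequality give
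$$\mathbb E\,Q=\sum_j\Big[\Big(\sum_az_{ja}\Big)^2-\sum_az_{ja}^2\Big]\le\Big(1-\frac1r\Big)\sum_j\mathbb E\,w_j(y)\le1-\frac1r.$$
Hence some distinct $y,y'\in\mathcal Y'$ have $Q=Q(y,y')\le(1-1/r)k'/(k'-1)$.

Write $w_j=w_j(y)$ and $w_j'=w_j(y')$. Let $\mathcal J$ be the set of columns in which the two symbols differ and $w_j+w_j'>0$. Consider the polytope
$$\Big\{\mathbf t\in[0,1]^{\mathcal J}:\ \sum_{j\in\mathcal J}w_jt_j=\sum_{j\in\mathcal J}w_j'(1-t_j)\Big\}.$$
It contains the point $t_j=w_j'/(w_j+w_j')$. There, both sums equal $\sum_{j\in\mathcal J}w_jw_j'/(w_j+w_j')\le Q/2$. The common value is therefore at most $Q/2$ at some vertex, and a vertex has at most one fractional coordinate.

At that vertex, choose $v_j=c_j(y')$ when $t_j=1$, and $v_j=c_j(y)$ when $t_j=0$ or $j\notin\mathcal J$. In a fractional column, use the symbol of the label with the larger weight. Both $d(\mathbf v,y)$ and $d(\mathbf v,y')$ are then at most $Q/2+1/m$.

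A deterministic decoder gives probability zero at $\mathbf v$ to one of these two labels. By Lemma 1, its ratio is at least
$$\frac1{Q/2+1/m}\ge\frac{2r}{r-1}-o(1).\qquad∎$$

### A.4 Proof of Theorem 2

Consider a column in which $a$ labels have the first symbol and $b$ have the second, all with weight $\lambda$, while the other labels are omitted. Let $m=a+b$. The column contributes $\lambda$ to $D(\mathcal S)$ for a triple that contains both symbols, and zero for any other triple. The number of triples containing both symbols is
$$ab(k-m)+\frac{ab(m-2)}2=\frac{ab(2k-2-m)}2.$$

We claim that $ab(2k-2-m)\le mk(k-2)/4$. If $m\ne k-1$, this follows from $ab\le m^2/4$ and
$$m(2k-2-m)=(k-1)^2-(m-k+1)^2\le k(k-2).$$
If $m=k-1$, then $m$ is odd. In that case $ab\le(m^2-1)/4=k(k-2)/4$ and $2k-2-m=m$, so the claim holds again.

Dividing by $\binom k3$, the average contribution of the column is at most $3\lambda m/(4(k-1))$. The sum of $\lambda m$ over all columns equals $\sum_yW(y)\le k$. Some triple therefore has $D(\mathcal S)\le3k/(4(k-1))$, and (1) gives the lower bound.

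For the Hadamard code, let $|\mathcal S|=s$ and let $T$ be as in Lemma 3. Column $u$ contributes $(s-|T|)/(2(k-1))$, and this expression is zero for $u=0$. Thus
$$D(\mathcal S)=\frac k{k-1}\cdot\frac{s-\mathbb E|T|}2\ge\frac k{k-1}\cdot\frac{3(s-1)}8.$$
Formula (1) gives the matching upper bound. ∎

### A.5 Proof of Theorem 3

*Step 1: the limit.* Take a family that is admissible in (3). For each $i$ and each $\mathcal A\subseteq\mathcal Y$, create a column that separates $\mathcal A$ from its complement. Give it weight $\alpha_iP_i(\mathcal A)$ on $\mathcal A$ and $\beta_iP_i(\mathcal A)$ on the complement, where
$$P_i(\mathcal A)=p_i^{|\mathcal A|}(1-p_i)^{k-|\mathcal A|}.$$
Every label has total weight at most $1$, and $D(\mathcal S)=\sum_iD_{|\mathcal S|}(\alpha_i,\beta_i,p_i)$. Scaling the weights up to total $1$ can only increase $D$. By (1), $C^*(k)\le C^*$.

Conversely, take a binary code with finite ratio $C$. Lemma 2 ii) gives a family that is admissible in (3). Fix $s_0\ge2$ with $\theta=1-s_0(s_0-1)/(2k)>0$. Using (5) for $s\le s_0$ and Lemma 2 i) for $s>s_0$, we obtain
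$$\sum_jD_s(Z^j)\ge\theta\Big(1-\frac1{s_0}\Big)\frac{s-1}C\qquad\text{for all }s\ge2.$$
Hence $C^*(k)\ge\theta(1-1/s_0)C^*$. Letting $k\to\infty$ and then $s_0\to\infty$ proves convergence.

*Step 2: the lower bound.* Add the inequalities (5) for $s=3,4,5$ with coefficients $6,3,2$, and apply Lemma 4 to each column. This gives
$$\Big(1-\frac{10}k\Big)\frac{6\cdot2+3\cdot3+2\cdot4}C\le\frac{91}8\sum_j\mathbb E\|Z^j\|_1\le\frac{91}8.$$
Therefore $C\ge\frac{232}{91}(1-10/k)$.

*Step 3: the upper bound.* Let $X$ equal $1/(2p)$ with probability $p$ and $-1/(2q)$ with probability $q=1-p$. Then $\mathbb E X=0$, $\mathbb E|X|=1$, and $\mathbb E X^2=1/(4pq)$. For independent copies, let $\mu_s(p)=\mathbb E|X_1+\dots+X_s|$. Since $\min\{a,b\}=(a+b-|a-b|)/2$,
$$D_s\Big(\frac1{2p},\frac1{2q},p\Big)=\frac{s-\mu_s(p)}2.$$

The sum $X_1+\dots+X_s$ equals $(J-sp)/(2pq)$ with $J\sim\mathrm{Bin}(s,p)$. De Moivre's identity [16] states that $\mathbb E|J-sp|=2spq\binom{s-1}ip^iq^{s-1-i}$ for $i=\lfloor sp\rfloor$. Therefore
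$$\mu_s(p)=s\binom{s-1}ip^iq^{s-1-i},\qquad i=\lfloor sp\rfloor.$$

Let $\bar\mu_s$ be the average of $\mu_s(p)$ with the proportions in (4). We claim that
$$\bar\mu_s\le1+0.2163\,(s-1)\qquad\text{for all }s\ge2.\tag{6}$$
The formula for $\mu_s(p)$ gives the following upper bounds.

| $s$ | $\mu_s(1/2)$ | $\mu_s(1/3)$ | $\mu_s(2/5)$ | $\bar\mu_s$ | Right side of (6) |
|---|---|---|---|---|---|
| 2 | 1 | 1.3334 | 1.2 | 1.1575 | 1.2163 |
| 3 | 1.5 | 1.3334 | 1.44 | 1.4325 | 1.4326 |
| 4 | 1.5 | 1.7778 | 1.728 | 1.6483 | 1.6489 |
| 5 | 1.875 | 1.9754 | 1.728 | 1.8649 | 1.8652 |
| 6 | 1.875 | 1.9754 | 2.0736 | 1.9609 | 2.0815 |
| 7 | 2.1875 | 2.3046 | 2.1773 | 2.2205 | 2.2978 |
| 8 | 2.1875 | 2.4582 | 2.3225 | 2.3078 | 2.5141 |
| 10 | 2.4610 | 2.7313 | 2.5083 | 2.5568 | 2.7304 (at $s=9$) |
| 14 | 2.9327 | 3.2147 | 3.0990 | 3.0651 | 3.1630 (at $s=11$) |

The first seven rows prove (6) for $s\le8$. Because the summands are centered, $\bar\mu_s$ is nondecreasing in $s$. The last two rows therefore cover $9\le s\le14$.

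For $s\ge15$, the Cauchy–Schwarz inequality gives $\mu_s(p)\le\sqrt{s/(4pq)}$, so $\bar\mu_s\le1.025\sqrt s$. At $s=15$ this is below $3.97$, while the right side of (6) exceeds $4.02$. For $s\ge15$ the derivative of $1.025\sqrt s$ is below $0.14$. This completes the proof of (6).

Scale each triple $(1/(2p),1/(2q),p)$ in its first two coordinates by its proportion in (4). The resulting family is admissible, and it satisfies
$$\sum_iD_s(\alpha_i,\beta_i,p_i)=\frac{s-\bar\mu_s}2\ge\frac{0.7837\,(s-1)}2.$$
Hence $C^*\le2/0.7837<2.552$. ∎

### A.6 Proof of Theorem 4

*Step 1: the limit.* Consider the code whose columns are all maps $\mathcal Y\to[r]$, with equal weights. It has $D(\mathcal S)=s-M_{r,s}$ for $|\mathcal S|=s$, so its ratio is at most $C_r$.

For the converse we use the known fact that uniform bin probabilities minimize the expected maximum load (see [14]). We include a proof.

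Condition on the loads of all but two bins, and suppose that these two contain $t$ balls. One of them has load $N\sim\mathrm{Bin}(t,p)$. Let $q=1-p$. For an integer $u$ with $t/2<u\le t$,
$$\frac{\mathrm d}{\mathrm dp}\,\mathbb P\{\max(N,t-N)\ge u\}=t\binom{t-1}{u-1}\big(p^{u-1}q^{t-u}-q^{u-1}p^{t-u}\big).$$
Since $u-1\ge t-u$, this probability is minimized at $p=1/2$. For $u\le t/2$ the probability equals $1$. Averaging the probabilities of two bins therefore does not increase the expected maximum load. It follows that, among all minimizing probability vectors, one with the smallest Euclidean norm is uniform.

Now apply Lemma 2 ii) to an unweighted code with ratio $C$. Each column satisfies $D_s(Z^j)\le(s-M_{r,s})\,\mathbb E\|Z^j\|_1$. By (5),
$$C\ge\Big(1-\frac{s(s-1)}{2k}\Big)\frac{s-1}{s-M_{r,s}}.$$
Let $k\to\infty$ and take the supremum over $s$.

*Step 2: the case $r=2$.* Here $s-M_{2,s}=(s-\mathbb E|T|)/2$, where $T$ is a sum of $s$ independent uniform signs. Lemma 3, applied to a basis of $\mathbb F_2^s$, gives $s-M_{2,s}\ge3(s-1)/8$. Equality holds for $s=3$, so $C_2=8/3$.

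*Step 3: general $r$.* Write $M=M_{r,s}$ and $u_s=(M-1)/(s-1)$, so that $C_r=\sup_s1/(1-u_s)$.

The expected number of ordered pairs of distinct balls that share a bin is $s(s-1)/r$. By Jensen's inequality, $M(M-1)\le s(s-1)/r$. Also $u_s\le M/s$, because $M\le s$. Hence $u_s^2\le1/r$, which gives the upper bound.

For $s=\lceil\sqrt r\rceil+1$, the probability of no collision is at most $\exp(-s(s-1)/(2r))\le e^{-1/2}$. Therefore
$$u_s\ge\frac{1-e^{-1/2}}{2\sqrt r}\ge\frac1{6\sqrt r},$$
and $C_r\ge1+u_s$ gives the lower bound. ∎

### A.7 Proof of Proposition 2

We use the bounded differences inequality [17]. If changing any one of $N$ independent inputs changes a function by at most $b$, then each one-sided deviation of size $\tau$ from its mean has probability at most $\exp(-2\tau^2/(Nb^2))$.

Let $C=C_r$ in case i) and $C=2.552$ in case ii). In case ii), start with the weights $1/(2pn)$ and $1/(2(1-p)n)$. In both cases $1\le C<4$, the entries of the code are independent, and every weight is at most $3/(2n)$. By Appendices A.5 and A.6,
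$$\mathbb E\,W(y)=1,\qquad\mathbb E\,D(\mathcal S)\ge\frac{|\mathcal S|-1}C.$$

For each fixed $\mathbf v$, one entry contributes a term in $[0,3/(2n)]$ to $\sum_{y\in\mathcal S}d(\mathbf v,y)$. Changing that entry therefore changes $D(\mathcal S)$ by at most $3/(2n)$, and the same holds for $W(y)$. For $|\mathcal S|=s$ and $t>0$,
$$\mathbb P\Big\{D(\mathcal S)\le\frac{s-1}C-ts\Big\}\le e^{-8t^2sn/9},\qquad\mathbb P\{W(y)\ge1+t\}\le e^{-8t^2n/9}.$$

If $n\ge5t^{-2}\ln k$, the probability that any of these events occurs is at most $\sum_{s\ge1}k^sk^{-4s}\le1/k$. When none occurs, we have $D(\mathcal S)\ge(s-1)(1/C-2t)$ for all $s\ge2$, and $\max_yW(y)\le1+t$.

Take $t=\eta/50$. After normalizing the weights, (1) bounds the error ratio by
$$\frac{1+t}{1/C-2t}=C+\frac{Ct(1+2C)}{1-2Ct}\le C+\frac{36t}{1-8t}\le C+\eta.\qquad∎$$
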